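# The Exact Sample Size Threshold for Bounding a Total Effect in a Gaussian Path Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The back door criterion, the front door criterion and the conditional instrumental variable (IV) method identify a total effect from the population covariance matrix. This paper asks how many observations any method needs in order to bound that effect. For every acyclic linear path diagram with normal, possibly correlated, errors, we determine the smallest sample size at which the total effect has a confidence interval that is valid at all parameter values and almost surely bounded. This threshold is read from the graph in polynomial time, by removing vertices according to a counting rule. Below it, every valid interval has infinite expected length. For centered variables, the threshold can equal 2 in diagrams where no front door set exists and all back door sets are arbitrarily large.

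## 1 INTRODUCTION

A path diagram states which variables may affect one another, and the data supply the sizes of these effects (Wright, 1934). The back door criterion, the front door criterion (Pearl, 2000) and the conditional IV method (Brito and Pearl, 2002) turn such a diagram into formulas for the total effect of a treatment $X$ on a response $Y$.

Kuroki and Cai (2004) asked what the graph alone reveals about the accuracy of these formulas, and gave sufficient conditions for one asymptotic variance to be smaller than another. Later work found optimal adjustment sets (Henckel et al., 2022), efficient estimators without confounding (Guo and Perković, 2022), comparisons of instrumental sets (Henckel et al., 2024), and inference for half-trek estimators (Mareis et al., 2026). These results concern large samples. The exact variances quoted by Kuroki and Cai show that small samples behave differently. A back door set of size $q$ has the factor $1/(n-q-3)$, and the front door formula has a similar factor. Each estimator thus breaks down at some sample size. The formulas do not say whether the fault lies with the estimator or with the diagram.

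Two lines of work bear on this question. Gleser and Hwang (1987) and Dufour (1997) showed that valid confidence sets must sometimes be unbounded if the model comes arbitrarily close to losing identification. In the IV model this happens at every sample size. Drton et al. (2011) characterized the diagrams in which all parameters are identified everywhere. In the second line, Drton et al. (2019) found the sample size at which the likelihood of a whole path diagram becomes bounded, and Gross and Sullivant (2018) related the undirected version of that problem to rigidity theory. Neither line gives the sample size needed for one causal effect.

In this paper, we determine that sample size for every acyclic Gaussian path diagram, over all procedures. We give a graphical criterion that depends on $n$. If it holds, the total effect has a valid and almost surely bounded confidence interval. If it fails, no such interval exists at any confidence level. The criterion adds a counting rule to the identification step of Tian and Pearl (2002). The rule comes from a theorem of Whiteley (1989) on lifting line drawings to polyhedral scenes. When $X\to Y$ is an arrow, $Y$ has no children and $n\ge2$, the same criterion decides whether arbitrarily large effects can be detected with power tending to one. Finally, we compare the threshold with the three classical criteria and give examples.

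## 2 IDENTIFIABILITY CRITERIA FOR TOTAL EFFECTS

### 2.1 PATH DIAGRAM

Let $G$ be a graph on a set $V$ of $p$ observed variables, with arrows $u\to v$, arcs $u\leftrightarrow v$, and no directed cycle. Arcs represent unmeasured confounding. Further terminology is in the Appendix.

**DEFINITION 1**

The model of the path diagram $G$ is
$$V=\Lambda V+\epsilon,\qquad \epsilon\sim N(0,\Omega). \tag{1}$$
The parameter $\theta=(\Lambda,\Omega)$ ranges over all pairs such that $\lambda_{vu}=0$ unless $u\to v$, $\Omega$ is positive definite, and $\omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. □

The covariance matrix of $V$ is $\Sigma=(\sigma_{uv})$. The total effect $\tau_{yx}$ is the $(Y,X)$ entry of $(I-\Lambda)^{-1}$. We assume that $Y\neq X$ is a descendant of $X$.

The data are $n$ independent observations. They form an $n\times p$ matrix $D$ with columns $d_u\in\mathbb R^n$. A statement holds for *generic* $D$ if it fails only on a Lebesgue null set. A prime denotes transposition, $1_v$ is the unit vector at $v$, and $\preceq$ is the positive semidefinite order.

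### 2.2 SAMPLE SIZE THRESHOLD

**DEFINITION 2**

A *confidence interval of level $1-\alpha$* is an interval $\mathcal I(D)$ with measurable, possibly infinite, endpoints such that $P_\theta(\tau_{yx}\in\mathcal I(D))\ge1-\alpha$ for every $\theta$. The *threshold* $n^*$ is the least $n\ge 1$ for which some such interval is almost surely bounded. If there is no such $n$, then $n^*=\infty$. □

### 2.3 THE REMOVAL CRITERION

The *districts* of a set $A\subseteq V$ are its connected components under the arcs with both ends in $A$. The *family* of a district $B$ is $F(B)=B\cup\mathrm{pa}(B)$, where parents are taken in the whole of $G$. Without arcs, a family is one vertex together with its parents.

**DEFINITION 3**

The *overlap* of a list of sets $F_1,\dots,F_k$ is
$$|F_1|+\dots+|F_k|-|F_1\cup\dots\cup F_k|.$$
The list is *$n$-crowded* if $k\ge2$ and its overlap is at least $n(k-1)$. To *$n$-merge* a list, replace an inclusion-minimal $n$-crowded sublist by its union, and repeat until no sublist is $n$-crowded. □

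**DEFINITION 4**

Let $v\in A$ lie in the district $C$ of $A$. Then $v$ is *$n$-removable* from $A$ if both of the following hold.

1. $v$ has no child in $C$.
2. List the families of the districts of $A$, with $F(C)\setminus\{v\}$ in place of $F(C)$. After $n$-merging, the set that has absorbed $F(C)\setminus\{v\}$ does not contain $v$. □

Lemma 2 will show that the order of merging is immaterial. Let $\mathcal M$ be the set of vertices other than $X$ on directed paths from $X$ to $Y$, so that $Y\in\mathcal M$.

**DEFINITION 5**

An *$n$-core at $M$* is a set $A$ with $M\in A\subseteq\mathrm{an}(M)$ from which no vertex other than $M$ is $n$-removable. For each $M\in\mathcal M$, start from $\mathrm{an}(M)$ and delete $n$-removable vertices other than $M$, one at a time, until an $n$-core is reached. The *removal criterion holds at $n$* if none of the resulting cores contains $X$. □

**THEOREM 1**

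Consider model (1), with $n\ge1$ and $0<\alpha<1$.

(a) If the removal criterion holds at $n$, then $\tau_{yx}$ has an almost surely bounded confidence interval of level $1-\alpha$.

(b) If it fails at $n$, then every confidence interval of level $1-\alpha$ satisfies
$$\sup_\theta P_\theta\big(\mathcal I(D)\text{ is unbounded}\big)\ge1-\alpha,$$
and is unbounded with positive probability at every $\theta$.

Hence the criterion holds exactly when $n\ge n^*$, whatever the order of deletions. The threshold does not depend on $\alpha$, and it can be computed in time polynomial in $p$. □

In particular, take any estimator, any finite standard error and any constant $z$. If $n<n^*$, the interval "estimate $\pm\,z\times$ standard error" has worst-case coverage zero.

## 3 DETERMINATION OF THE THRESHOLD

### 3.1 LEMMAS

The first lemma is the picture theorem of Whiteley (1989); see also Schulze and Whiteley (2017).

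**LEMMA 1**

Let $F_1,\dots,F_k\subseteq V$, and suppose that every sublist with $l\ge1$ members has overlap at most $n(l-1)$. For generic $D$, the linear forms
$$h_u-w_j'd_u\qquad(j=1,\dots,k;\ u\in F_j)$$
in the unknowns $h\in\mathbb R^V$ and $w_1,\dots,w_k\in\mathbb R^n$ are linearly independent. □

Whiteley uses generic points in affine $(n-1)$-space, which we obtain by dividing each $d_u$ by its last coordinate. His hypothesis is that every nonempty set of $i$ pairs $(u,j)$, involving $i_1$ vertices and $i_2$ sets, satisfies $i\le i_1+ni_2-n$. It follows from ours, because $i-i_1$ is at most the overlap of those $i_2$ sets.

A *stress* of $D$ on $A$ is a collection of vectors $r_B\in\mathbb R^V$, one for each district $B$ of $A$, such that
$$r_B\text{ vanishes outside }F(B),\qquad Dr_B=0,\qquad \sum_Br_B=0.$$
It consists of linear relations that hold exactly in the sample, each within one family, and that cancel in total.

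**LEMMA 2**

Let $v\in A$ have no child in its district $C$, and let $D$ be generic.

(a) If $v$ is $n$-removable, there are $h\in\mathbb R^V$ and $w_B\in\mathbb R^n$ such that $h_u=w_B'd_u$ for every district $B$ and every $u\in F(B)$, with the single exception
$$h_v=w_C'd_v+1.$$

(b) Otherwise there is a stress with $r_C(v)\ne0$. □

**PROOF**

Attach to a list of sets the equations $h_u=w_j'd_u$ for $u\in F_j$. We first show that merging does not change the solutions.

Let $F_1,\dots,F_k$ be a minimal crowded sublist with union $W$. Repeatedly delete from one set an element that also lies in another, until the overlap is exactly $n(k-1)$. The union is unchanged and no sublist gains overlap. By minimality, Lemma 1 applies. We are left with $|W|+n(k-1)$ independent equations in $|W|+nk$ unknowns, so the solution space has dimension $n$. The solutions with $w_1=\dots=w_k$ already fill $n$ dimensions. Hence every solution has $w_1=\dots=w_k$, as claimed.

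Now merge the list of Definition 4, and let $F^*$ be the set that absorbs $F(C)\setminus\{v\}$.

Suppose that $v\notin F^*$. No sublist of the final list is crowded, and adding $v$ to $F^*$ raises each overlap by at most one. So Lemma 1 applies to the enlarged list. We may therefore give the value 1 to the new form and the value 0 to all the others. Assign to each district the vector $w$ of the set that absorbed its family. This proves (a).

Suppose that $v\in F^*$. Then every solution satisfies $h_v=w_C'd_v$, so this form is a linear combination of the others. That is, $\sum_B\sum_{u\in F(B)}r_B(u)(h_u-w_B'd_u)$ vanishes identically for some coefficients with $r_C(v)\neq0$. The coefficients of $h$ and of $w_B$ show that $r$ is a stress. Q.E.D.

The conclusions of (a) and (b) exclude each other, so removability does not depend on the order of merging. The last lemma is a standard consequence of the change of variables formula.

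**LEMMA 3**

Let $\zeta$ have a bounded density on an open set $O\subseteq\mathbb R^k$. Let $\Phi_s,\Phi:O\to\mathbb R^l$ be smooth, with $\Phi_s\to\Phi$ in $C^1$ on compact sets as $|s|\to\infty$. Suppose that the Jacobian of $\Phi$ has rank $l$ almost everywhere. Then for each $\gamma>0$ there are $L<\infty$ and a bounded set $H$ such that, for all large $|s|$ and all Borel sets $E$,
$$P(\Phi_s(\zeta)\in E)\le\gamma+L\,\mathrm{vol}(E\cap H).$$
□

**PROOF**

Choose finitely many closed boxes in $O$, whose union has probability at least $1-\gamma$, with the following property. On each box, some $l\times l$ block $J$ of the Jacobian of $\Phi$ satisfies $\|J_0^{-1}J-I\|\le1/4$ for a constant invertible matrix $J_0$. For large $|s|$, the same holds for $\Phi_s$ with $1/2$ in place of $1/4$.

With the other coordinates fixed, $\Phi_s$ is then injective on the box, and its Jacobian determinant is at least $2^{-l}|\det J_0|$ in absolute value. Let $H$ be a bounded set containing the images of the boxes for all large $|s|$. Change of variables and Fubini's theorem bound the contribution of each box by a constant times $\mathrm{vol}(E\cap H)$. Q.E.D.

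### 3.2 SUFFICIENCY

For constants $a,b>0$, put
$$R(D)=\{\theta:\ D'D\preceq a\Sigma,\ \ b\,\sigma_{uu}\le|d_u|^2\text{ for all }u\}. \tag{2}$$
Take for $a$ the upper $\alpha/2$ point of the largest eigenvalue of a standard $p$-dimensional Wishart matrix with $n$ degrees of freedom. Take for $b$ the lower $\alpha/(2p)$ point of $\chi^2_n$. Then $R(D)$ contains the true parameter with probability at least $1-\alpha$.

Let $\mathcal I_0(D)$ be the closed interval spanned by the values of $\tau_{yx}$ on $R(D)$, or $\{0\}$ if $R(D)$ is empty. Its endpoints are semialgebraic and hence measurable. So $\mathcal I_0$ is a confidence interval of level $1-\alpha$.

**PROPOSITION 1**

If the removal criterion holds at $n$, then $\tau_{yx}$ is bounded on $R(D)$ for generic $D$ and any $a,b>0$. □

**PROOF**

Fix $D$. Below, "bounded" means bounded as $\theta$ ranges over $R(D)$. By (2), $\Sigma$ is bounded. Write $e(g)=(I-\Lambda)g$ for $g\in\mathbb R^V$. Since $\Sigma^{-1}=(I-\Lambda)'\Omega^{-1}(I-\Lambda)$, every $B\subseteq V$ and $w\in\mathbb R^n$ satisfy
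$$e_B(D'w)'\,\Omega_{BB}^{-1}\,e_B(D'w)\le w'D\Sigma^{-1}D'w\le a|w|^2. \tag{3}$$

For $A\subseteq V$ with complement $A^c$, define
$$T^A=(I-\Lambda_{AA})^{-1},\qquad\Sigma^A=T^A\Omega_{AA}(T^A)',\qquad\Gamma^A=T^A\Lambda_{AA^c}.$$
When the variables in $A^c$ are set by intervention, $\Sigma^A$ is the covariance matrix of $A$ and $\Gamma^A$ contains their effects on $A$. Call $A$ *controlled* if $\Sigma^A$ and $\Gamma^A$ are bounded. The set $A=\mathrm{an}(M)$ is controlled, since $\Sigma^A=\Sigma_{AA}$ and $\Gamma^A=0$.

We show that deleting an $n$-removable vertex $v$ from a controlled set $A$ leaves a controlled set. Take $h$ and $w_B$ from Lemma 2(a). They depend on $D$ but not on $\theta$. The vector $e_B(g)$ involves only the coordinates of $g$ in $F(B)$, and $v$ has no child in its own district. Hence
$$e_A(h)=1_v+z,\qquad\text{where }z_B=e_B(D'w_B)\text{ for each district }B.$$
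The matrix $\Omega_{AA}$ is block diagonal over districts, so (3) gives $z'\Omega_{AA}^{-1}z\le a\sum_B|w_B|^2$. Multiplying the last display by $T^A$ gives
$$t:=T^A1_v=h_A-\Gamma^Ah_{A^c}-T^Az.$$
By the Cauchy–Schwarz inequality, $(T^Az)_u^2\le\Sigma^A_{uu}\,z'\Omega_{AA}^{-1}z$. Thus $t$ is bounded.

Let $A^-=A\setminus\{v\}$, and let $\Pi$ consist of the rows of $I-t1_v'$ indexed by $A^-$. The entries of $T^A$ are sums over directed paths within $A$, and multiplication by $\Pi$ subtracts the paths that contain $v$. Therefore $\Pi T^A$ is $T^{A^-}$ with a zero column added at $v$. It follows that
$$\Sigma^{A^-}=\Pi\,\Sigma^A\,\Pi',\qquad\Gamma^{A^-}=\big[\,\Pi\,\Gamma^A,\ t_{A^-}\big], \tag{4}$$
where the last column belongs to $v$. Both matrices are bounded.

Thus each $M\in\mathcal M$ lies in a controlled set $A$ that does not contain $X$. Let $\tau=(I-\Lambda)^{-1}1_X$ be the vector of total effects of $X$. Since $e_A(\tau)=0$,
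$$\tau_M=\sum_{u\notin A}\Gamma^A_{Mu}\,\tau_u. \tag{5}$$
A term can be nonzero only if $u$ is a proper ancestor of $M$ that belongs to $\mathcal M\cup\{X\}$. As $\tau_X=1$, induction along a topological order shows that every $\tau_M$ is bounded. This includes $\tau_Y=\tau_{yx}$. Q.E.D.

Each step gives an explicit numerical bound. So a bounded interval containing $\mathcal I_0(D)$ can be computed by solving linear equations, without optimizing over $R(D)$.

### 3.3 NECESSITY

We construct models with arbitrarily large total effects. Their covariance matrices may approach singular ones, but in directions that are chosen at random, so that a sample of size $n$ cannot reveal the singularity. The spanning trees in Step 3 are adapted from Drton et al. (2011).

**PROPOSITION 2**

Suppose that some $n$-core $A$ at some $M\in\mathcal M$ contains $X$. Then the conclusions of Theorem 1(b) hold. □

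**PROOF**

*Step 1: a stress.* Let $N$ be the set of vertices of $A\setminus\{M\}$ with no child in their own district. None of them is $n$-removable. By Lemma 2(b) and a generic linear combination, a generic $n\times p$ matrix has a stress with
$$r_B(v)\ne0\quad\text{for every district }B\text{ and every }v\in N\cap B. \tag{6}$$
The stress equations are linear in $r$, and they have constant rank near a generic matrix. So on a small open ball $\mathcal U$ of matrices $\eta$ we can choose a stress $r(\eta)$ of $\eta$ that is analytic in $\eta$ and satisfies (6). If $X\in N$, rescale it so that the entry (6) for $X$ equals 1.

Since $A\subseteq\mathrm{an}(M)$, the vertex $M$ has no child in $A$. It therefore lies in only one family, and $r_B(M)=0$ for all $B$.

*Step 2: path coefficients.* Fix $\eta\in\mathcal U$ and a real $s$ with $|s|\ge1$. For $v\in A$, define
$$c_v=\begin{cases}r_B(v)&\text{if }v\in N\cap B,\\ 1/s&\text{if }v=M,\\ 1&\text{otherwise.}\end{cases}$$
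All $c_v$ are nonzero, and $c_X=1$. For each district $B$ and each $u\in\mathrm{pa}(B)$, choose one child $v\in B$ of $u$ and put
$$\lambda_{vu}=\frac{c_u\mathbf 1[u\in B]-r_B(u)}{c_v}.$$
Give the coefficient 1 to the arrows of one directed path from $M$ to $Y$. This path meets $\mathrm{an}(M)$ only in $M$. Give the coefficient 0 to all other arrows.

For every district $B$ and every $g\in\mathbb R^V$,
$$\sum_{v\in B}c_v\,e_v(g)=r_B'g+\mathbf 1[M\in B]\,g_M/s. \tag{7}$$
To check this, compare the coefficients of $g_u$. For $u\in\mathrm{pa}(B)$ they agree by the choice of $\lambda_{vu}$. For $u\in B\setminus\mathrm{pa}(B)$ they agree by the choice of $c_u$. For all other $u$ they are zero.

Sum (7) over $B$ and use $\sum_Br_B=0$. Whatever the errors are, the solution of (1) satisfies
$$M=s\sum_{v\in A}c_v\epsilon_v. \tag{8}$$
The total effect of $X$ on $M$ is the coefficient of $\epsilon_X$, which is $s$. Since $Y$ is $M$ plus the errors of the later vertices on the chosen path, $\tau_{yx}=s$.

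*Step 3: errors.* In each district choose a rooted spanning tree of arcs, with root $M$ in the district of $M$. Let $\xi_u$, $u\in V$, be independent standard normal variables. Put $\epsilon_u=\xi_u$ for $u\notin A$. For $v\in A$, put
$$c_v\epsilon_v=\delta_v\xi_v-\sum_u\xi_u,$$
where the sum is over the immediate successors of $v$ in its tree. Here $\delta_M=1/s$, $\delta_v=1/s^2$ at the other roots, and $\delta_v=1$ elsewhere.

The map $\xi\mapsto\epsilon$ is triangular and invertible. Two errors are correlated only if an arc joins them. So we have defined a parameter $\theta(\eta,s)$ of model (1). Within each tree the sum in (8) telescopes, which gives
$$M=\xi_M+s^{-1}\sum_{\rho}\xi_\rho, \tag{9}$$
where $\rho$ runs over the roots other than $M$.

*Step 4: the limit.* Write $V=\Psi_s(\eta)\xi$. We may compute $\Psi_s$ by using (9) in place of the structural equation of $M$. The other equations involve $s$ only through $\delta_\rho=1/s^2$. Hence $\Psi_s(\eta)$ is a polynomial in $1/s$ with coefficients analytic in $\eta$. Its constant term $\Psi(\eta)$ solves the same recursive system with $M=\xi_M$ and $\delta_\rho=0$.

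Every vector $g$ with $r_B'g=0$ for all $B$ lies in the range of $\Psi(\eta)$. To see this, take $\xi_M=g_M$, and take $\xi_u=e_u(g)$ for $u\notin A$. For a vertex $v\in A$ that is not a root, let $\xi_v$ be the sum of $c_ue_u(g)$ over the subtree starting at $v$. Then $g$ satisfies the equations of all these vertices. The equation at a root $\rho\neq M$ of a district $B$ becomes $\sum_{v\in B}c_ve_v(g)=0$, which holds by (7).

For $n\times p$ matrices $\Xi$, put
$$\Phi_s(\eta,\Xi)=\Xi\,\Psi_s(\eta)',\qquad\Phi(\eta,\Xi)=\Xi\,\Psi(\eta)'.$$
Since $\eta\,r_B(\eta)=0$, each row of $\eta$ lies in the range of $\Psi(\eta)$. The image of $\Phi$ therefore contains the open set $\mathcal U$. By Sard's theorem, the Jacobian of $\Phi$ has rank $np$ somewhere. By analyticity, it has rank $np$ almost everywhere.

Let $\eta$ be uniform on $\mathcal U$, and let $\Xi$ be an independent matrix of independent standard normal entries. Lemma 3 applies to $D_s=\Phi_s(\eta,\Xi)$. Given $\eta$, the matrix $D_s$ is a sample of size $n$ from $\theta(\eta,s)$, whose total effect is $s$.

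*Step 5: conclusion.* Let $\bar\tau(D)$ be the upper endpoint of a confidence interval of level $1-\alpha$. Averaging its coverage over $\eta$ gives $P(\bar\tau(D_s)\ge s)\ge1-\alpha$. By Lemma 3,
$$P\big(s\le\bar\tau(D_s)<\infty\big)\le\gamma+L\,\mathrm{vol}\big(\{s\le\bar\tau<\infty\}\cap H\big).$$
The volume tends to zero as $s\to\infty$, and $\gamma$ is arbitrary. Thus
$$\liminf_{s\to\infty}P(\bar\tau(D_s)=\infty)\ge1-\alpha.$$
The law of $D_s$ is a mixture of laws in the model, so $\sup_\theta P_\theta(\bar\tau=\infty)\ge1-\alpha$. In particular, $\{\bar\tau=\infty\}$ has positive Lebesgue measure, and so has positive probability at every $\theta$. Q.E.D.

**PROOF OF THEOREM 1**

Propositions 1 and 2 give (a) and (b) for any order of deletions. The two conclusions exclude each other, so the order does not affect the criterion. An interval for $n$ observations also serves for $n+1$, so the criterion holds exactly when $n\ge n^*$. The running time is verified in the Appendix. Q.E.D.

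Three variations leave the argument intact.

* **Unknown means.** For $n\ge2$, Theorem 1 holds with $n-1$ in place of $n$. An orthogonal transformation produces $n-1$ centered observations and one row that carries the mean. For (b), draw the mean from a standard normal law; $\Phi$ keeps full rank.
* **Nonzero coefficients.** Suppose that zero path coefficients are excluded, as in Kuroki and Cai (2004). Continuity in $\theta$ still gives $P(\bar\tau(D_s)\ge s-1)\ge1-\alpha$, which suffices.
* **Other error laws.** The threshold is the same for any class of centered, finite-variance error laws that contains the normal laws, provided that $V$ has a density and the standardized variables have uniformly bounded densities. Markov's inequality supplies $a$ in (2), and the density bound supplies $b$.

## 4 CONSEQUENCES

### 4.1 THE THREE CLASSICAL CRITERIA

**PROPOSITION 3**

If a set of $q$ variables satisfies the back door criterion or the front door criterion relative to $(X,Y)$, then $n^*\le q+1$. □

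**PROOF**

Let $J$ consist of $X$ and these $q$ variables. For $n\ge q+1$, the matrix $D_J'D_J$ is almost surely nonsingular. By (2), both $\Sigma$ and $\Sigma_{JJ}^{-1}$ are then bounded on $R(D)$. So are all regression coefficients on subsets of $J$. The back door formula is one such coefficient, and the front door formula is a sum of products of them. Q.E.D.

The conditional IV method gives no such bound. In the diagram $Z\to X\to Y$, $X\leftrightarrow Y$, the set $\{X,Y\}$ is a core for every $n$. This recovers the phenomenon of Dufour (1997).

The next result describes all diagrams with a finite threshold. The sets in (iii) are the rooted C-trees of Shpitser and Pearl (2006). The equivalence of (iii) and (iv) is a single-effect counterpart of the theorem of Drton et al. (2011). Let $m$ be the largest size of a family of a district of $\mathrm{an}(Y)$. By Drton et al. (2019), this is the maximum likelihood threshold of the diagram on $\mathrm{an}(Y)$.

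**PROPOSITION 4**

The following are equivalent.

(i) $n^*<\infty$.

(ii) $n^*\le m$.

(iii) There is no set $A\subseteq\mathrm{an}(Y)$ that contains $X$, forms a single district, and has exactly one vertex without a child in $A$, that vertex being different from $X$.

(iv) Any two parameters with the same $\Sigma$ have the same $\tau_{yx}$.

When they hold, $\mathcal I_0(D)$ has length $O_P(n^{-1/2})$ as $n\to\infty$, for fixed $G$ and every $\theta$. □

**PROOF**

Let $n\ge m$. The columns of a generic $D$ in any one family are linearly independent, so all stresses vanish. By Lemma 2, removability reduces to condition 1 of Definition 4. Every district has a vertex with no child in that district, and in a core at $M$ this vertex must be $M$. A core containing $X$ is therefore a set of the kind excluded in (iii). Thus (iii) implies (ii), which implies (i).

If (iii) fails, the set $A$ is a core for every $n$, so (i) fails. Apply the construction of Proposition 2 to $A$ with $r=0$. There is only one root, so $\Psi_s$ does not depend on $s$, while $\tau_{yx}=s$. Hence (iv) fails too.

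Assume (iii). We show that $\tau_{yx}=f(\Sigma)$ for a function $f$ that is smooth on all positive definite matrices, which gives (iv). Consider the deletion of $v$ from $A$, where $v$ has district $C$. For $u\in A$, let $\beta_u$ be the coefficient vector of the standardized residual of $u$ on its predecessors in a topological order of $A$, computed from $\Sigma^A$.

This residual is also that of $\epsilon_u$ on the preceding errors, and only errors in the district of $u$ enter it. Let $Q$ consist of the rows of $I-\Lambda_{AA}$ indexed by $C$. Then
$$K:=\sum_{u\in C}\beta_u\beta_u'=Q'\Omega_{CC}^{-1}Q.$$
Since $v$ has no child in $C$, we have $Q1_v=1_v$. Therefore
$$\Sigma^AK1_v=T^A\Omega_{AC}\Omega_{CC}^{-1}1_v=T^A1_v=t.$$
So $t$ is a smooth function of $\Sigma^A$. The matrix $\Pi$ has full row rank, so (4) preserves positive definiteness. Equations (4) and (5) now define $f$.

Finally, $a/n$ and $b/n$ are both $1+O(n^{-1/2})$. On $R(D)$, the matrix $a\Sigma-D'D$ is positive semidefinite, with diagonal entries at most $(a/b-1)|d_u|^2$. Hence $\Sigma$ is within $O_P(n^{-1/2})$ of the true covariance matrix, uniformly on $R(D)$. The smoothness of $f$ gives the stated length. Q.E.D.

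### 4.2 DETECTION OF LARGE EFFECTS

Suppose that $X\to Y$ is an arrow. Let $\theta^s$ be obtained from $\theta$ by adding $s$ to the coefficient of this arrow.

**THEOREM 2**

Suppose that $X\to Y$ is an arrow, $Y$ has no children, $n\ge2$ and $0<\alpha<1$.

(a) If $n\ge n^*$, some level $\alpha$ test of $\tau_{yx}=0$ has power at $\theta^s$ tending to one as $|s|\to\infty$, for every $\theta$.

(b) If $n<n^*$, then for every level $\alpha$ test and every $\theta$, the power at $\theta^s$ stays bounded away from one as $|s|\to\infty$. □

**PROOF**

Let $S_s$ replace $d_Y$ by $d_Y+s\,d_X$. It turns a sample from $\theta$ into a sample from $\theta^s$, and it adds $s$ to the total effect.

(a) Add to (2) the condition $b\,\Sigma_{JJ}\preceq D_J'D_J$, where $J=\{X,Y\}$. The eigenvalues of $\Sigma_{JJ}^{-1}D_J'D_J$ have a law free of $\theta$, and they are positive because $n\ge2$. So the level $1-\alpha$ is retained for small enough $b$. The new region contains $\theta$ for the data $D$ exactly when it contains $\theta^s$ for the data $S_sD$.

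Reject unless the region contains a parameter with $\tau_{yx}=0$. Acceptance at $S_sD$ requires that $R(D)$ contain a parameter with $\tau_{yx}=-s$. By Proposition 1, the probability of this tends to zero.

(b) Let $E$ be the acceptance region, and take $D_{-s}$ from Proposition 2. The law of $S_sD_{-s}$ is a mixture of laws with total effect zero. Hence $P(D_{-s}\in S_s^{-1}E)\ge1-\alpha$. Lemma 3 with $\gamma=(1-\alpha)/2$ gives
$$\mathrm{vol}(S_s^{-1}E\cap H)\ge\frac{1-\alpha}{2L}$$
for all large $|s|$. The density of $D$ under $\theta$ is bounded below on $H$. So $P_{\theta^s}(E)=P_\theta(S_s^{-1}E)$ is bounded away from zero. Q.E.D.

## 5 EXAMPLES

Table 1 lists five diagrams, where $i=1,\dots,k$. The third column is the best bound available from Proposition 3. In each calculation we first delete the vertices with no parents and no arcs, which are always removable.

**Table 1: Thresholds for centered variables**

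| | Arrows and arcs | Back door or front door | $n^*$ |
|---|---|---|---|
| 1 | $X\to Y$; $X\leftarrow W_i\to Y$ | $k+1$ | $k+1$ |
| 2 | $X\to Y$; $X\leftarrow W_i\to U_i\to Y$ | $k+1$ | $2$ |
| 3 | $X\to Y\leftarrow U$; $X\leftarrow W_i\to U$; $X\leftarrow Z_i\to Y$; $U\leftarrow Q_i\to Y$ | $2k+1$ | $\lfloor 3(k+1)/2\rfloor$ |
| 4 | $X\leftrightarrow Y$; $X\to Z_i\to Y$ | $k+1$ | $2$ |
| 5 | Diagram 4 with all arcs $Z_i\leftrightarrow Z_j$ | $k+1$ | $k+1$ |

**Diagram 1.** The sets $F(X)\setminus\{X\}$ and $F(Y)$ have overlap $k$, so they merge exactly when $n\le k$. No method needs fewer observations than the back door criterion, although the confounders are known to be independent.

**Diagram 2.** The list for $X$ consists of $\{W_1,\dots,W_k\}$, the $k$ pairs $\{W_i,U_i\}$, and $\{X,Y,U_1,\dots,U_k\}$. A sublist with $j$ pairs has overlap $0$, $j$ or $2j$, according as it contains none, one or both of the other two sets. No sublist is 2-crowded, so $X$ is 2-removable. For $n=1$, all the sets merge, and the same happens in the list for each $U_i$. Thus $n^*=2$.

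Here every back door set has at least $k$ members, no front door set exists, and $m=k+2$. Two observations suffice because they show that no $U_i$ is a copy of $W_i$. However $X$ depends on the $W_i$, it must then retain variation that the $U_i$ do not explain.

**Diagram 3.** The list for $X$ has three sets, with pairwise overlaps $k$, $k$ and $k+1$, and total overlap $3k+1$. The same is true for $U$. If $2n\le3k+1$, all three sets merge. Otherwise none do. The threshold is thus set by three families jointly.

**Diagrams 4 and 5.** For $M=Z_i$, the vertex $X$ is always removable, so consider $M=Y$. In Diagram 4, the list for $X$ consists of $\{Y,Z_1,\dots,Z_k\}$ and the pairs $\{X,Z_i\}$. A sublist with $j\ge1$ pairs has overlap $2j-1$ with the first set and $j-1$ without it. So $X$ is 2-removable, while for $n=1$ neither $X$ nor any $Z_i$ is removable. In Diagram 5, the list for $X$ or for any $Z_i$ has two sets with overlap $k$. The front door bound is therefore sharp when the mediators' errors may be correlated, and far from sharp when they are independent.

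## 6 CONCLUSION

This paper determined, for every acyclic linear path diagram with normal errors, the number of observations at which a total effect can first be bounded with guaranteed confidence. The answer is a graphical criterion that is necessary, sufficient and computable in polynomial time. It shows when the sample size demanded by the back door or front door criterion is unavoidable, and when the rest of the diagram makes a much smaller sample enough.

The result concerns boundedness and does not rank variances. At $n=n^*$ the interval may be long. Below $n^*$, a valid interval may be unbounded only rarely at favorable parameter values, as happens with strong instruments. We also place no low-rank restrictions on the hidden confounding; such restrictions could lower the threshold.

## 7 APPENDIX

**Terminology.** If $u\to v$, then $u$ is a parent of $v$ and $v$ is a child of $u$. The set $\mathrm{pa}(B)$ consists of all vertices with a child in $B$. The set $\mathrm{an}(M)$ consists of $M$ and all vertices with a directed path to $M$. A topological order places parents before their children.

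**Running time.** By Proposition 4, only $n\le m\le p$ need be examined. Each value of $n$ requires $O(p^3)$ tests of removability, and each test requires fewer than $p$ merges. A sublist $\mathcal J$ with at least two members is $n$-crowded exactly when
$$\Big|\bigcup_{j\in\mathcal J}F_j\Big|-\sum_{j\in\mathcal J}\big(|F_j|-n\big)\le n.$$
The left side is submodular in $\mathcal J$. It can therefore be minimized in polynomial time over the sublists that contain any two given members (Grötschel et al., 1981). This decides whether a crowded sublist exists. To find a minimal one, discard members one at a time for as long as the remainder still contains a crowded sublist.
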